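# Learning to Impersonate from Leakage: Identification without One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob hold correlated secrets, which Alice uses to recognize Bob. Eve has obtained a dossier on these secrets, and neither of them knows exactly what it contains. Suppose the dossier is so good that an unbounded Eve could replace Bob perfectly, in any protocol, without watching him even once. Can Alice and Bob still be safe from an efficient Eve? If they can, must one-way functions exist?

When Eve's information is public, as in Naor and Rothblum's model of adaptively changing distributions, one-way functions are essential. We show that private leakage changes the answer. Identification in this setting, with all honest parties efficient, is possible *if and only if NP is hard on average*. The task is thus impossible information-theoretically, and yet possible in Impagliazzo's Pessiland. We also characterize two neighboring tasks. If Alice may never reject Bob, the exact condition is the existence of one-way functions. If Eve must imitate Bob statistically, the exact condition is PSPACE ⊄ P/poly.

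## 1 Introduction

In Patricia Highsmith's novel, Tom Ripley takes over the life of Dickie Greenleaf. Ripley does not work from observation alone. He has Dickie's letters and papers, and the people he deceives do not know what is in his suitcase. Having enough material to become someone else is one thing, and working out how to use it is another. This paper is about the computational gap between the two.

Naor and Rothblum [16] studied an impersonator with no suitcase. In their model Alice and Bob share a secret, and Eve sees only what is public. An unbounded Eve learns to imitate Bob after a number of rounds proportional to the entropy of the secret. An efficient Eve can always do likewise exactly when one-way functions do not exist. This fits a principle going back to Impagliazzo and Luby [11]: efficient parties who achieve what is information-theoretically impossible should be expected to yield a one-way function.

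We ask whether the principle survives when Eve also holds private information. We take the extreme case, in which her information leaves Alice and Bob with no secret correlation at all. It turns out that the principle holds for this task only if average-case hardness of NP itself implies one-way functions.

### 1.1 The Model

**Leakage.** In [16], an adaptively changing distribution (ACD) consists of a generator for the initial secret and a stateful process run by Bob. We let the generator give a separate string to each party.

**Definition 1.1.** *ACD with Leakage*

An ACD with leakage is a pair $(\mathcal G,\mathcal D)$. The *source* $\mathcal G(1^n)$ samples $(X,Y,Z)$, and gives $X$ to Alice, $Y$ to Bob and $Z$ to Eve. Bob runs the stateful algorithm $\mathcal D$ from $Y$ and sends public messages $p_1,\dots,p_T$, where $T=T(n)\ge1$ is a polynomial.

The original model is the case $X=Y=(s_0,p_0)$ and $Z=p_0$. We append Alice's and Bob's private coins to $X$ and $Y$, so both parties are deterministic.

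**Definition 1.2.** *Secretless Source*

A source is *secretless* if there is a randomized function $J$ of $Z$, not necessarily efficient, such that $X$ and $Y$ are independent given $J$.

In the language of Maurer and Wolf [15], such a source has zero intrinsic information. An unbounded Eve can compute $J$ and sample $Y'$ from the law of $Y$ given $J$. Then $(X,Y')$ is distributed exactly as $(X,Y)$, so no protocol lets Alice tell her from Bob.

**Impersonation.** Eve receives $Z$ and watches $p_1,\dots,p_{i-1}$, where she may choose $i\le T$ adaptively. She then outputs a message $p'$. Her *distance* is the statistical distance between $(X,p_1,\dots,p_{i-1},p')$ and $(X,p_1,\dots,p_i)$. This is the averaged form of the learning criterion of [16].

**Definition 1.3.** *Secretless Identification*

A *secretless identification scheme* is an efficient ACD with a secretless source, together with a test that Alice applies to $X$ and the messages so far. We require two properties.

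1. *Completeness:* the probability that Alice rejects any of Bob's messages is negligible.
2. *Security:* there is no efficient Eve whose message is accepted with inverse polynomial probability for all large $n$.

The scheme is *perfectly complete* if Alice never rejects Bob.

As in [16], hardness is required on infinitely many input lengths. Throughout, "efficient" means computable by polynomial-size circuits.

### 1.2 Our Results

For every polynomial $T$, we determine when secretless identification is possible.

| Alice's test | A scheme exists if and only if | Theorem |
|---|---|---|
| efficient | NP is hard on average | 4.2 |
| perfectly complete, efficient or not | almost one-way functions exist | 4.3 |
| unrestricted | PSPACE ⊄ P/poly | 4.4 |

The first row is our main result. Its completeness error is exponentially small. By the second row, reducing that error to zero under the same assumption would rule out Pessiland, the world in which NP is hard on average and one-way functions do not exist [10]. The scheme also gives message authentication.

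The third row concerns learning in the statistical sense of [16]. An efficient Eve can learn every efficient secretless ACD if and only if PSPACE ⊆ P/poly.

We also determine how long an efficient Eve must watch in Pessiland, up to a logarithmic factor. If $I(X;Y\mid Z)\le I$, then $O(I)$ rounds always suffice (Theorem 3.2). On some secretless sources $\Omega(I/\log I)$ rounds are necessary (Corollary 4.1), although an unbounded Eve needs none.

### 1.3 A Discussion of the Model

**Why secretless sources?** A gap between efficient and unbounded attacks on one particular protocol is easy to arrange. Let Alice accept either a shared key or a solution to a hard NP instance. But these parties could have been unconditionally secure by ignoring the instance. Definition 1.2 excludes this, because it makes *every* protocol insecure against an unbounded Eve. It also matters that the source is efficient, since otherwise it could hand Bob a solution.

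**Both changes to the original model are needed.** Suppose the source is secretless. If Alice knows $Z$, then
$$I(X;Y\mid Z)=I(X;Y\mid Z,J)\le I(X,Z;Y\mid J)=0,$$
and likewise if Bob knows $Z$. If $X=Y$, then $H(X\mid Z)=H(X\mid Z,J)\le H(X\mid J)=0$. In each case $I(X;Y\mid Z)=0$, and Theorem 3.2 shows that one-way functions are essential.

**No secrecy is obtained.** Suppose Alice and Bob run an efficient public protocol on a secretless source and each outputs a bit. The two bits are independent given $J$ and the transcript, so an unbounded Eve guesses Alice's bit as well as Bob does. Without one-way functions, the majority-vote algorithm of [16, Theorem 4.1] does nearly as well efficiently. In Pessiland, therefore, secretless sources support authentication but not key agreement.

**Limitations.** Our leakage is designed for the purpose, and we make no claim about naturally occurring leakage. The source grows with $T$, which is unavoidable without one-way functions by Theorem 3.2.

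### 1.4 Related Work

**Learning to impersonate.** Hirahara and Nanashima [8] improved the efficient learner of [16] and removed its need to know the ACD. Qian and Zhandry [19] treated entangled secrets, with one-way puzzles in the role of one-way functions. In these works Eve has no private information about the secrets, and one-wayness remains essential.

**Cryptography in Pessiland.** Wee [24] gave an oracle relative to which nontrivial succinct arguments exist and one-way functions do not. Pass and Venkitasubramaniam [17] related interactive puzzles, and arguments that are not proofs, to average-case hardness of NP and to hardness of PSPACE. These are the closest characterizations we know. Their puzzles have no efficient honest solver. Their arguments accept either a witness or a puzzle solution, for a task that also has an unconditionally sound protocol. In our main theorem the honest parties are efficient and no unconditionally secure protocol exists.

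**Correlated sources and leakage.** Maurer [14] showed that authentication from a source depends on whether Eve can simulate an honest party. Pauwels, Gisin and Renner [18] used a gap between being better informed than a variable and being able to simulate it to prove that bound information exists. Our construction exploits a computational gap of a similar kind. Cryptography with auxiliary input [4] also tolerates leakage that is fatal against unbounded attackers, but there the leakage is itself hard to invert.

**Techniques.** We use the coloring test of Goldreich, Micali and Wigderson [7], and random masking in the style of Feige, Kilian and Naor [6]. For PSPACE we use the arithmetization of [20, 21, 23] and a masked product test as in [1]. Checking single steps of an interactive proof for consistency goes back to two-prover protocols such as [12]. Masked prover messages also appear in a recent PSPACE-hardness proof for a different coupling problem [25]. The main new ingredient is Theorem 4.1, which turns such tests into a secretless source.

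## 2 Definitions and Notation

We write $\Delta$ for statistical distance and measure information in bits. A sampler may draw a uniform element of $\{1,\dots,N\}$ for any $N$ of polynomial bit length. This lets us state exact identities. Using fair coins instead changes every distribution by an exponentially small amount. Asymptotic statements are for all large $n$ unless noted.

**One-way functions.** An efficient function is *almost one-way* if no efficient algorithm inverts it on a random input with inverse polynomial probability for all large $n$.

**Lemma 2.1** ([11]; see [16, Section 2]). *Suppose almost one-way functions do not exist. For every efficiently samplable pair $(A,B)$ and polynomial $q$, there is an efficient $\mathcal M$ with $\Delta\big((A,B),(\mathcal M(B),B)\big)\le 1/q$.*

**Average-case hardness.** A *search problem* is an efficient sampler of instances together with an efficient test for witnesses. A solver *fails* if the instance has a witness and the solver does not find one.

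**Definition 2.1.** NP is *easy on average* if, for every search problem and polynomial $q$, some efficient solver fails with probability at most $1/q$ for all large $n$. Otherwise NP is *hard on average*.

A *puzzle* is a search problem in which every sampled instance has a witness, but no efficient solver finds one with inverse polynomial probability for all large $n$. The next lemma follows [9, 17]. Appendix A proves it under our conventions.

**Lemma 2.2.** *If NP is hard on average, then puzzles exist.*

## 3 Learning Algorithms

In this section $q$ is any polynomial and $\ell$ is the length of a message. For a fixed round $i$, Eve's view is $V=(Z,p_1,\dots,p_{i-1})$ and Alice's view is $\bar X=(X,p_1,\dots,p_{i-1})$.

**Theorem 3.1.** *If the source is secretless, then in every round an unbounded Eve achieves distance $0$.*

*Proof.* Eve computes $J$ and samples $p'$ from the law of $p_i$ given $(J,p_1,\dots,p_{i-1})$. The messages are functions of $Y$, so they are jointly independent of $X$ given $J$. Hence this law does not change when we also condition on $X$. □

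The first part of the next theorem is the entropy argument of [16], in the mutual information form also used in [19].

**Theorem 3.2.** *Suppose almost one-way functions do not exist, and let $(\mathcal G,\mathcal D)$ be efficient.*

1. *In some round, an efficient Eve achieves distance at most $\sqrt{I(X;Y\mid Z)/T}+1/q$.*
2. *If the source is secretless and Alice never rejects Bob, then an efficient Eve is accepted in round 1 with probability at least $1-1/q$.*

*Proof.* By the chain rule, $\sum_i I(X;p_i\mid Z,p_1,\dots,p_{i-1})\le I(X;Y\mid Z)$. Take the round with the smallest term, and let Eve sample from the law of $p_i$ given $V$. Pinsker's inequality bounds her distance by $\sqrt{I(X;Y\mid Z)/T}$. Lemma 2.1 makes her efficient at a cost of $1/q$.

For the second part, let Eve sample $Y'$ from the law of $Y$ given $Z$ and run Bob on it. Suppose $(X,Z,Y')=(x,z,y')$ has positive probability. Choose a value $j$ that $J$ can take on input $z$. Both $x$ and $y'$ have positive probability given $J=j$. By conditional independence, $(x,y')$ lies in the support of $(X,Y)$, so Alice accepts. Lemma 2.1 again makes Eve efficient. □

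**Theorem 3.3.** *Suppose NP is easy on average, and $\mathcal G$, $\mathcal D$ and Alice are efficient. In any fixed round, an efficient Eve comes within $1/q$ of the best acceptance probability of an unbounded Eve.*

*Proof.* Inverting a function is a search problem, so almost one-way functions do not exist. Let $\epsilon=1/(5q)$ and $N=\lceil(\ell+n)/\epsilon^2\rceil$.

Consider $N$ independent samples from the law of $\bar X$ given $V$. By Hoeffding's inequality and a union bound, except with probability $\epsilon$ they estimate the acceptance probability of all $2^\ell$ messages, given $V$, to within $\epsilon$. Eve generates such samples by Lemma 2.1, with total statistical error $\epsilon$.

Now consider this search problem: given her samples and a uniform $t\in\{0,\dots,N\}$, find a message accepted by at least $t$ of the samples. Take a solver that fails with probability at most $\epsilon/(N+1)$, and run it for every $t$. Except with probability $\epsilon$, this finds a message accepted by the largest possible number of samples.

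Such a message is within $2\epsilon$ of optimal, and the three errors add $3\epsilon$. □

The last algorithm solves a one-round game in polynomial space, in the spirit of [5].

**Theorem 3.4.** *Suppose PSPACE ⊆ P/poly, and $(\mathcal G,\mathcal D)$ is efficient and secretless. In any fixed round, an efficient Eve achieves distance at most $1/q$.*

*Proof.* Let $\epsilon=1/(3q)$ and $N=\lceil\ell/\epsilon^2\rceil$. For $t=1,\dots,N$ define the following, in order.

- The distribution $K_t(v)$ gives message $p$ probability proportional to $\exp\big(\epsilon\sum_{s<t}g_s(v,p)\big)$.
- The distribution $K'_t(v)$ is a fixed numerical approximation of $K_t(v)$ within statistical distance $\epsilon$, with dyadic probabilities of polynomial length.
- The set $E_t$ consists of the pairs that are more likely under $(\bar X,p_i)$ than under $(\bar X,K'_t(V))$.
- The gain is $g_t(v,p)=\Pr[(\bar X,p)\in E_t\mid V=v]$.

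The regret bound for exponential weights [3, Theorem 2.2] gives, for all $v$ and $p$,
$$\sum_t \mathbb E\, g_t(v,K_t(v))\ \ge\ \sum_t g_t(v,p)-\ell/\epsilon-\epsilon N .$$
Average this over $V$, with $p$ drawn by the perfect strategy of Theorem 3.1. Replacing $K_t$ by $K'_t$, we get
$$\frac1N\sum_t\Big(\Pr[(\bar X,p_i)\in E_t]-\Pr[(\bar X,K'_t(V))\in E_t]\Big)\le 3\epsilon .$$
The $t$-th summand is exactly the distance of $K'_t$. So some $K'_t$ has distance at most $1/q$.

Given the circuits for $\mathcal G$ and $\mathcal D$, these definitions form a recursion of depth $O(N)$. Each level sums exponentially many numbers to polynomial precision. The cumulative probabilities of $K'_t(v)$ are therefore computable in polynomial space, and so by polynomial-size circuits. Eve samples from $K'_t(V)$ by binary search. □

## 4 Hard Problems Imply Hard to Learn ACDs

### 4.1 From Quizzes to Secretless Sources

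Both of our constructions start from a test whose outcome is easy to simulate, although the test is hard to pass.

**Definition 4.1.** *Linear Quiz*

A linear quiz consists of the following.

- An efficient sampler outputs a *question* $\sigma$, a *label* $\lambda$, and a surjective affine map $C:\mathbb F_2^k\to\mathbb F_2^j$. Here $k$ depends only on $n$, and $j$ is determined by $\lambda$.
- An *answer* is a vector $w\in\mathbb F_2^k$. Some answers are designated as *solving* $\sigma$.
- A *score* function assigns the answer the value $\mathrm{sc}(\lambda,C(w))\in[-1,1]$.
- An *honest strategy* $W(\sigma)$ produces an answer from the question alone. It is randomized and may be inefficient.

For some inverse polynomial $\gamma$, we require:

- **(Q1)** The pair $(\lambda,C(W(\sigma)))$ is efficiently samplable.
- **(Q2)** The honest strategy has expected score $\gamma$.
- **(Q3)** If $w$ does not solve $\sigma$, then $\mathbb E[\mathrm{sc}(\lambda,C(w))\mid\sigma]\le\gamma/20$.

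The quiz is *hard* if no efficient algorithm solves a random question with inverse polynomial probability for all large $n$.

**Theorem 4.1.** *Fix a linear quiz and polynomially bounded $B$ and $m$. There is an efficient secretless source made of $B$ independent blocks, with $I(X;Y\mid Z)\le Bm/2$. Alice has a test for each block, which is efficient if the score is, and the following hold.*

1. *Bob's part of a block fails the test with probability at most $e^{-\gamma^2m/200}$.*
2. *Let an efficient Eve receive $Z$, adaptively request Bob's part of any blocks, and submit a string for a block she has not requested. She passes with probability at most*
$$Be^{-\gamma^2m/400}+Bm\cdot s(n),$$
*where $s(n)$ is the success probability of some efficient solver for the quiz.*

*Proof.* We begin with the idea.

**The big picture.** The variable $J$ will be a pair of strings. Bob holds a random one of them. Alice can recognize an independently chosen one, so they match half the time. When they match, Eve sees both strings but does not know which was chosen. When they do not, Eve gets only the means to produce Alice's string by answering the quiz. An unbounded Eve thus recovers $J$ in both cases, while an efficient Eve scores only a quarter of the time. The source never needs to produce a question together with its answer, and this is why it is efficient.

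**Tagging.** Append $n$ coordinates to the answer. The honest strategy sets them to zero, $C$ outputs them, and the score is $0$ unless they are all zero. This preserves (Q1)–(Q3). For each label, at most a $2^{-n}$ fraction of the vectors in $\mathbb F_2^j$ now have nonzero score. Also $k\ge j\ge n$.

**Two samplers.** Alice's data will be a label $\lambda$ and a surjective affine map $\Phi$. She gives a string $y\in\mathbb F_2^k$ the score $\mathrm{sc}(\lambda,\Phi(y))$. We can generate her data efficiently in two ways.

- The *direct sampler* draws $(\lambda,v)$ by (Q1). It then draws a uniform $U\in\mathbb F_2^k$ and a uniform surjective linear map $L:\mathbb F_2^k\to\mathbb F_2^j$, independently. It sets $\Phi(y)=v+L(y-U)$.
- The *masked sampler* draws $(\sigma,\lambda,C)$ and a uniform affine bijection $\pi$ of $\mathbb F_2^k$. It sets $\Phi=C\circ\pi^{-1}$.

**Claim 4.1.** *In the masked sampler, put $U=\pi(W(\sigma))$. Then $(\lambda,\Phi,U)$ has the same law as in the direct sampler.*

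*Proof.* Fix $\sigma,\lambda,C$ and $w=W(\sigma)$. Let $A$ and $C_0$ be the linear parts of $\pi$ and $C$. Then $U$ is uniform, $A$ is a uniform invertible matrix, and the two are independent. Moreover
$$\Phi(y)=C(w)+C_0A^{-1}(y-U),$$
and $C_0A^{-1}$ is a uniform surjective linear map. Finally, $(\lambda,C(w))$ has the law in (Q1). □

**A cell.** Draw independent uniform bits $a,b$ and an independent uniform string $U_{1-a}\in\mathbb F_2^k$.

1. If $a=b$, the cell is *open*. Draw $(\lambda,\Phi,U_a)$ from the direct sampler and set $Z=(U_0,U_1)$.
2. If $a\ne b$, the cell is *sealed*. Run the masked sampler and set $Z=(a,\sigma,\pi,U_{1-a})$.

In both cases set $X=(\lambda,\Phi)$ and $Y=U_b$. In a sealed cell $b=1-a$, so $U_a$ is not needed.

**Claim 4.2.** *A cell is secretless, and $I(X;Y\mid Z)\le 1/2$.*

*Proof.* Let $J=(U_0,U_1)$, where in a sealed cell $U_a=\pi(W(\sigma))$. This is a randomized function of $Z$. Let $\mu(\cdot\mid u)$ be the law of $(\lambda,\Phi)$ given $U=u$ in the direct sampler.

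Fix any of the four values of $(a,b)$. By Claim 4.1, $J$ is uniform, and the law of $X$ given $J$ is $\mu(\cdot\mid U_a)$. In particular $(a,b)$ is independent of $J$. Therefore
$$\Pr[X=x,\,Y=y\mid J]=\Big(\tfrac12\sum_{a}\mu(x\mid U_a)\Big)\Big(\tfrac12\sum_{b}\mathbf 1[U_b=y]\Big),$$
which is a product distribution.

Given $Z$, the string $Y$ has at most two possible values in an open cell and one in a sealed cell. So $H(Y\mid Z)\le1/2$. □

Say that $y$ *cracks* a cell if the cell is sealed and $\pi^{-1}(y)$ solves $\sigma$.

**Claim 4.3.** *Bob's string has expected score at least $0.49\gamma$. There is a function $g(Z)\in[0,1]$ with $\mathbb E\,g(Z)\le0.29\gamma$ such that, given $Z$, every $y$ that does not crack the cell has expected score at most $g(Z)$.*

*Proof.* In an open cell $\Phi(Y)=v$, so Bob's expected score is $\gamma$. In a sealed cell $Y$ is uniform and independent of $X$, so $\Phi(Y)$ is uniform and his expected score is at least $-2^{-n}$. This gives the first statement.

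Consider an open cell, and condition on $Z$ and $a$. The triple $(\lambda,v,L)$ keeps its original law, so the string $U_a$ has expected score $\gamma$. For $y\ne U_a$, the vector $L(y-U_a)$ is distributed as the image of a uniform nonzero vector under a fixed surjection. It takes each value with probability at most $2^{k-j}/(2^k-1)\le2^{1-j}$. By tagging, $y$ has expected score at most $2^{1-n}$.

In an open cell $a$ is uniform given $Z$. So we may take $g=\gamma/2+2^{1-n}$ when $U_0\ne U_1$. When $U_0=U_1$, which has probability at most $2^{-n}$, we take $g=1$.

In a sealed cell the score of $y$ is $\mathrm{sc}(\lambda,C(\pi^{-1}(y)))$. The law of $(\lambda,C)$ given $Z$ is its law given $\sigma$. By (Q3) we may take $g=\gamma/20$.

Altogether $\mathbb E\,g\le\gamma/4+\gamma/40+2^{1-n}\le0.29\gamma$. □

**The source.** A block consists of $m$ independent cells. By Claim 4.2 the whole source is secretless and $I(X;Y\mid Z)\le Bm/2$. Alice accepts $(y_1,\dots,y_m)$ for a block if the total score is at least $0.39\gamma m$. Part 1 follows from Claim 4.3 and Hoeffding's inequality.

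**Eve without a cracked cell.** Fix a block, and let Eve give up if she requests it. Let $F$ be the event that she submits a string for this block and cracks none of its cells. Let $S$ be her total score.

Condition on all of $Z$, on Bob's parts of the other blocks, and on Eve's coins. This determines $F$ and her submission. Alice's parts of the $m$ cells remain independent, each with its law given that cell's leakage $Z_c$. We apply Hoeffding's lemma twice, first to the scores and then to the independent variables $g(Z_c)$. For $t>0$,
$$\mathbb E\big[\mathbf 1_F\,e^{tS}\big]\le\mathbb E\prod_{c=1}^m e^{t\,g(Z_c)+t^2/2}\le e^{m(0.29\gamma t+t^2)} .$$
With $t=\gamma/20$, Markov's inequality gives
$$\Pr[F\text{ and }S\ge0.39\gamma m]\le e^{-\gamma^2m/400}.$$
Summing over the blocks gives the first term of part 2.

**Eve with a cracked cell.** Given a random question, a solver samples $(Y,Z)$ and picks one of the $Bm$ cells uniformly. If that cell is sealed, it uses the given question there. This is possible because $(Y,Z)$ in a sealed cell involves neither $\lambda$ nor $C$. The solver runs Eve and applies $\pi^{-1}$ to her string for the chosen cell, if she submits one.

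Eve's view has the correct law and is independent of the choice of cell. So the solver succeeds with at least $1/(Bm)$ times the probability that Eve cracks a cell. This gives the second term. □

Take $B=T$ and $m=\lceil n/\gamma^2\rceil$, and let Bob send his part of block $i$ in round $i$. By Theorem 4.1, *every hard quiz yields a secretless identification scheme* with exponentially small completeness error.

### 4.2 Efficient Alice and Average-Case Hardness

**Theorem 4.2.** *A secretless identification scheme with an efficient Alice exists if and only if NP is hard on average.*

*Proof.* If NP is easy on average, Theorems 3.1 and 3.3 break every such scheme.

Otherwise, take a puzzle from Lemma 2.2. The standard reduction maps its instances to 3-colorable graphs, so that any proper coloring efficiently yields a witness. We may assume each graph has exactly $N$ vertices and at least one edge. Use the three nonzero vectors of $\mathbb F_2^2$ as colors, and define a quiz as follows.

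- The question is a puzzle instance, and the label is constant.
- An answer consists of $3N^2$ assignments of vectors in $\mathbb F_2^2$ to the vertices. It solves the question if some assignment gives every edge two distinct nonzero endpoints.
- The map $C$ is given by an independent uniform edge for each assignment, and outputs the values at its endpoints. It is a coordinate projection, and so is surjective.
- The score is $1$ if every output pair is distinct and nonzero, and $0$ otherwise.
- The honest strategy fixes a proper coloring, and permutes the colors independently and uniformly in each assignment.

The honest output pairs are independent uniform pairs of distinct colors. So (Q1) holds, and (Q2) holds with $\gamma=1$. In an answer that does not solve the question, every assignment has a bad edge. Its expected score is at most $(1-N^{-2})^{3N^2}\le e^{-3}<1/20$, which is (Q3).

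The quiz is hard because the puzzle is, and its score is efficient. Theorem 4.1 completes the proof. □

**Corollary 4.1.** *Suppose NP is hard on average, and let $T\ge2$ be a polynomial. There is an efficient secretless $T$-round ACD with $I(X;Y\mid Z)=O(T\log T)$, on which every efficient Eve has distance more than $3/4$ for infinitely many $n$.*

*Proof.* Use the same quiz with $B=T$ and $m=\lceil400\ln(10T)\rceil$. The probability that Bob is ever rejected is at most $0.01$. For infinitely many $n$, Eve is accepted with probability at most $0.2$. □

The same source authenticates messages, by Lamport's method [13]. Assign two blocks to each bit position of each round, and let Bob reveal the blocks selected by his message. A forgery must pass on a block that was not revealed. Part 2 of Theorem 4.1 excludes this, even when Eve chooses Bob's messages.

**Theorem 4.3.** *A perfectly complete secretless identification scheme exists if and only if almost one-way functions exist. This holds whether or not Alice must be efficient.*

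*Proof.* Necessity is part 2 of Theorem 3.2. Conversely, let $f$ be almost one-way. Take uniform $Y=(r_1,\dots,r_T)$ and $X=Z=(f(r_1),\dots,f(r_T))$. This source is secretless with $J=Z$. In round $i$, Bob sends $r_i$ and Alice accepts any preimage of $f(r_i)$. Planting a challenge in a random round turns Eve into an inverter, at the loss of a factor $T$. □

### 4.3 Statistical Learning and Polynomial Space

**Theorem 4.4.** *The following are equivalent.*

1. *PSPACE ⊄ P/poly.*
2. *A secretless identification scheme with an unrestricted Alice exists.*
3. *For some efficient secretless ACD and some polynomial $q$, no efficient Eve achieves distance at most $1/q$ for all large $n$.*

*Proof.* Statement 2 implies statement 3, because an Eve with distance at most $1/2$ is accepted with constant probability. Statement 3 implies statement 1 by Theorem 3.4. It remains to build a hard quiz from statement 1. Its score need not be efficient.

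**Arithmetization.** Let $\mathbb F=GF(2^n)$. The proof of IP = PSPACE, with the input variables left free [20, 21, 23], gives polynomials $f_0,\dots,f_N:\mathbb F^M\to\mathbb F$ of individual degree at most $d$. Here $N,M,d\ge1$ are polynomial in $n$, and the following hold.

- The polynomial $f_0$ is efficiently computable.
- The values of $f_N$ on Boolean points decide a PSPACE-complete language on inputs of length $n$.
- Each $i\ge1$ has a distinguished coordinate $c$. Write $x[t]$ for $x$ with that coordinate replaced by $t$, and let $g_{i,x}(t)=f_{i-1}(x[t])$. Then
$$f_i(x)=\alpha\, g_{i,x}(0)+\beta\, g_{i,x}(1)+\kappa\, g_{i,x}(0)\,g_{i,x}(1).$$

The triple $(\alpha,\beta,\kappa)$ is $(0,0,1)$ for a universal quantifier, $(1,1,1)$ for an existential quantifier, and $(1+x_c,x_c,0)$ for a linearization step. It is never zero.

**Questions and answers.** A question is a uniform pair $(i,x)\in\{1,\dots,N\}\times\mathbb F^M$. An answer is $w=(g,r,s,h)$, where $r,s\in\mathbb F$, and $g$ and $h$ are univariate polynomials of degree at most $d$ and $2$. We view $w$ as a vector over $\mathbb F_2$. Its *claim* is
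$$\mathrm{cl}(w)=\alpha g(0)+\beta g(1)+\kappa h(0).$$
The answer solves the question if $i=N$ and $\mathrm{cl}(w)=f_N(x)$. The honest strategy takes $g=g_{i,x}$, independent uniform $r,s$, and
$$h(t)=(g(0)+rt)(g(1)+st).\tag{1}$$

**Labels and maps.** Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace. Draw a uniform nonzero $\theta\in\mathbb F$, and choose one of three modes uniformly.

- *Product.* The label is "product", and $C(w)=(g(0)+r\theta,\ g(1)+s\theta,\ h(\theta))$.
- *Down.* Draw a uniform $t\in\mathbb F$. The label is $(i-1,x[t],\theta)$, and $C(w)=\mathrm{Tr}(\theta g(t))$.
- *Up.* If $i<N$, the label is $(i,x,\theta)$, and $C(w)=\mathrm{Tr}(\theta\,\mathrm{cl}(w))+1$. If $i=N$, the label is "idle" and $C$ has empty output.

The first map is surjective because $r$, $s$ and $h$ vary freely. The others are surjective because $g(t)$ and $\mathrm{cl}(w)$ are nonzero $\mathbb F$-linear functions of $w$.

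**Scores.** On "product", the score is $0$ if the third output is the product of the first two, and $-1$ otherwise. On "idle" it is $0$. On label $(i',x',\theta)$ and output bit $v$, it is $(-1)^{v+\mathrm{Tr}(\theta f_{i'}(x'))}$.

The bit flip in Up mode is what makes the quiz simulatable. A label does not reveal whether it came from Up or Down mode, so the hard values cancel.

**Claim 4.4.** *Conditions (Q1)–(Q3) hold with $\gamma=1/(3N)$.*

*Proof.* For (Q1), sample the label and then the honest output given the label. On "product", the output is a uniform pair followed by its product. On $(0,x',\theta)$, it is $\mathrm{Tr}(\theta f_0(x'))$, which is efficiently computable.

Now consider a label $(i',x',\theta)$ with $1\le i'<N$. It arises with equal probability from Down mode at level $i'+1$ and from Up mode at level $i'$. The honest outputs in these cases are $\mathrm{Tr}(\theta f_{i'}(x'))$ and its complement. So the output is a uniform bit.

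For (Q2), the honest score is $+1$ in Down mode and $-1$ in Up mode with $i<N$. It is $0$ otherwise. Its mean is $\frac13-\frac{N-1}{3N}=\frac1{3N}$.

For (Q3), fix $(i,x)$ and an answer $w$ that does not solve it. Let $\eta=1/(|\mathbb F|-1)$. The mean of $(-1)^{\mathrm{Tr}(\theta e)}$ over $\theta$ is $1$ if $e=0$ and $-\eta$ otherwise. So the expected scores in the Product, Down and Up modes are always at most $0$, $1$ and $\eta$. There are three cases.

1. Identity (1) fails. It then holds at no more than two points, so Product mode scores at most $-1+2\eta$. The three expectations sum to at most $3\eta$.
2. The polynomial $g$ differs from $g_{i,x}$. They agree at no more than $d$ points, so Down mode scores at most $d\eta$. The sum is at most $(d+1)\eta$.
3. Neither of these happens. Then $\mathrm{cl}(w)=f_i(x)$. Since $w$ does not solve the question, $i<N$. So Up mode scores $-1$, and the sum is at most $0$.

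In every case the expected score is at most $(d+3)\eta/3\le\gamma/20$. □

**Hardness.** We use the list-decoding theorem of Sudan, Trevisan and Vadhan [22], in the following form. There is a constant $c_0$ with this property. If a circuit of size $S$ agrees with a polynomial $\mathbb F^M\to\mathbb F$ of total degree at most $D$ on a fraction $\epsilon>c_0\sqrt{D/|\mathbb F|}$ of the points, then the polynomial has a circuit of size $\mathrm{poly}(S,M,D,1/\epsilon,\log|\mathbb F|)$.

Suppose an efficient solver succeeds with inverse polynomial probability for all large $n$. Fixing its coins gives a circuit that agrees with $f_N$ on an inverse polynomial fraction of $\mathbb F^M$. The theorem applies with $D=Md$. Hence $f_N$ has polynomial-size circuits and PSPACE ⊆ P/poly, contrary to statement 1.

So the quiz is hard, and Theorem 4.1 gives statement 2. □

## A Puzzles from Average-Case Hardness

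*Proof of Lemma 2.2.* If an almost one-way function exists, inverting it is a puzzle. So assume none exists, and take a hard search problem whose sampler uses fair coins. The problem stays hard when the solver is given these coins, because by Lemma 2.1 a solver can sample them from the instance.

We may therefore assume that instances are uniform in $\{0,1\}^r$. For some polynomial $q$, every efficient solver fails with probability more than $1/q$ for infinitely many $n$.

Let $\rho$ be the fraction of instances that have a witness. Put $\epsilon=1/(3q)$ and $m=\lceil r/\epsilon^2\rceil$. By Hoeffding's inequality and a union bound, there are shifts $s_1,\dots,s_m$ such that, for *every* $x$, at least $(\rho-\epsilon)m$ of the instances $x\oplus s_t$ have witnesses. Hard-wire the shifts and this threshold. The new problem is, given a uniform $x$, to find witnesses for that many of its shifts. It always has a solution.

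Suppose a solver for the new problem succeeds with probability at least $1-\epsilon$ for all large $n$. Given an original instance $x'$, run it on $x'\oplus s_t$ for a uniform $t$. This input is uniform and independent of $t$. So we obtain a witness for $x'$ with probability at least $\rho-2\epsilon$. We then fail with probability at most $2\epsilon<1/q$, a contradiction.

Finally, take $\lceil n/\epsilon\rceil$ independent instances of the new problem. By the direct product theorem for efficiently verifiable problems [2], a solver for all of them with inverse polynomial success gives, on the same input lengths, a solver for one instance with success at least $1-\epsilon$. The product is therefore a puzzle. □
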